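\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Semi-Duality in Simultaneous Unbalanced Optimal Transport:\\ An Exact Criterion and the Optimal Gap Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simultaneous unbalanced optimal transport moves $K$ source distributions towards one target by a shared rule. Gazdieva et al.\ (2026) proved that its value equals that of a max-min problem when the sources are atomless and the marginal penalties are finite at zero. We determine when this formula holds and how far it can fail. It holds for all targets, continuous costs and superlinear penalties if and only if no two distinct sources have a common atom. If common atoms have mass at most $a$, then for regular penalties and costs of smoothness $s\le2$ on a compact subset of $\R^d$, $d\ge2$, the error is $O(a^{2s/(2d+s)})$. No larger exponent is valid for all $K$. For the quadratic cost the exponent is thus $2/(d+1)$, below the quantization exponent $2/d$. We also prove that the maximum is attained by continuous potentials under mild conditions.
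\end{abstract}

\section{Introduction}

A model that restores images under several kinds of degradation must apply one transformation to several input distributions. Simultaneous optimal transport (OT), introduced by Wang and Zhang (2022), describes such tasks. Gazdieva et al.\ (2026) proposed an unbalanced version, in which each source may be reweighted at a price, and built the solver SimNOT on it. Their main theorem identifies the transport value with a max-min value that can be estimated from samples.

This identity goes beyond convex duality. The weights of each source multiply a kernel common to all sources, so the primal problem is not convex. The known proof recovers convexity by assuming that the sources have no atoms, which excludes all empirical distributions. It also needs penalties that are finite at zero, which excludes an exact constraint on the target. It does not provide optimal potentials.

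\medskip\noindent\textbf{Contributions.}
We strengthen Theorem 1 of Gazdieva et al.\ (2026) in three ways. We replace atomlessness by a necessary and sufficient condition and remove the finiteness conditions on the penalties (\S\ref{sec:exact}). We show that optimal continuous potentials exist (\S\ref{sec:pot}). For arbitrary sources, we bound the error of the formula by a power of the largest common atom, and we prove that the exponent cannot be raised uniformly in $K$ (\S\ref{sec:gap}).

\medskip\noindent\textbf{Notation.}
The spaces $\X,\Y$ are Polish. The sources $\PP_1,\dots,\PP_K$ are Borel probability measures on $\X$, and the target $\nu$ is a Borel probability measure on $\Y$. Put $\mu=\frac1K\sum_k\PP_k$ and $r_k=d\PP_k/d\mu$. We fix Borel versions $r_k\ge0$ with $\sum_kr_k=K$ everywhere, and with $r_k=r_l$ whenever $\PP_k=\PP_l$. Omitting the index $k$ gives a vector in $\R^K$, and $\one=(1,\dots,1)$. We use the convention $0\cdot\infty=0$.

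\section{Related Work}

\textbf{Simultaneous optimal transport.}
The closest work is Gazdieva et al.\ (2026), and we know of no later improvement of its semi-dual theorem. We keep its general route of convex relaxation, compactification and purification. Duality for the balanced problem, which is linear, was studied by Wang and Zhang (2022) and Gover (2025). Gover and Wolansky (2020) asked when the balanced dual is attained. Our attainment result concerns the penalized problem only.

\medskip\noindent\textbf{Unbalanced optimal transport.}
For one source the problem is convex. Liero et al.\ (2018) prove duality and existence of potentials in that case. Treating the weight as an extra coordinate, as we do, is in the spirit of their cone formulation.

\medskip\noindent\textbf{Purification and duality gaps.}
Removing randomization on atomless spaces goes back to Dvoretzky et al.\ (1951). We use the extreme point method of Lindenstrauss (1966). For finitely many agents, gaps are usually bounded by the Shapley--Folkman lemma (Aubin and Ekeland, 1976). Bonnans et al.\ (2022) obtain $O(\min(q,N)/N^2)$ for $N$ agents and a smooth function of a $q$-dimensional aggregate in a Hilbert space. That bound does not apply directly here, since our aggregate is a measure and the divergence is infinite on singular measures. We first reduce the dimension and then apply the iterated rounding of Beck and Fiala (1981) and Karp et al.\ (1987).

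\medskip\noindent\textbf{Approximation of plans.}
Our reduction is a variant of block approximation (Carlier et al., 2017), with cells of equal mass as in Chevallier (2018). The cells are cut in the coordinates of Minty (1962), which Carlier et al.\ (2023) and Eckstein and Nutz (2024) use to obtain rates for regularized OT.

\section{Background}

\subsection{Simultaneous Unbalanced Optimal Transport}

A \emph{cost} is a continuous function $c:\X\times\Y\to[0,\infty)$. A \emph{penalty} is a convex lower semicontinuous function $\psi:[0,\infty)\to[0,\infty]$ that vanishes exactly at $1$ and satisfies $\psi(t)/t\to\infty$. Set $D_\psi(\beta\|\nu)=\int\psi(d\beta/d\nu)\,d\nu$ if $\beta\ll\nu$, and $+\infty$ otherwise. The conjugate $\bar\psi(t)=\sup_{z\ge0}(tz-\psi(z))$ is finite, convex and nondecreasing. It satisfies $\bar\psi(0)=0$ and $\bar\psi(t)\ge\max(t,-\psi(0))$. The Kullback--Leibler (KL) penalty is $t\log t-t+1$, with conjugate $e^t-1$.

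Given penalties $\psi,\phi$, the primal value is
\begin{equation}\label{eq:primal}
J^*=\inf\frac1K\sum_{k=1}^K\Big[\int c\,d\gamma_k+D_\psi((\gamma_k)_x\|\PP_k)+D_\phi((\gamma_k)_y\|\nu)\Big].
\end{equation}
The infimum runs over finite measures $\gamma_k=(\gamma_k)_x(dx)\,\gamma(dy|x)$ that have the same probability kernel $\gamma$.

\subsection{The Semi-Dual Objective}

For $v\in C_b(\Y)^K$ and $t\in\R^K$, put
\[
\Psi(x,y,t)=\sum_kr_k(x)\bar\psi(t_k-c(x,y)),\qquad \Phi(t)=\sum_k\bar\phi(-t_k),
\]
\[
\mathcal J(v,\gamma)=-\frac1K\Big[\iint\Psi(x,y,v(y))\,\gamma(dy|x)\,\mu(dx)+\int\Phi(v)\,d\nu\Big].
\]
This is the SimNOT objective. Let $D^*=\sup_v\inf_\gamma\mathcal J(v,\gamma)$, and identify a Borel map $T:\X\to\Y$ with the kernel $\delta_{T(x)}$. Theorem 1 of Gazdieva et al.\ (2026) states that
\begin{equation}\label{eq:formula}
J^*=\sup_{v\in C_b(\Y)^K}\inf_\gamma\mathcal J(v,\gamma)=\sup_{v\in C_b(\Y)^K}\inf_T\mathcal J(v,T)
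\end{equation}
if $\X,\Y$ are closed Euclidean sets, all sources are atomless, and $\psi(0),\phi(0)<\infty$. The second equality and the bound $J^*\ge D^*$ always hold (Lemma~\ref{lem:lift}). We call $J^*-D^*$ the \emph{gap}.

\section{Semi-Duality for Arbitrary Sources}

We first characterize the absence of a gap (\S\ref{sec:exact}), then construct optimal potentials (\S\ref{sec:pot}), and finally estimate the gap (\S\ref{sec:gap}). Appendix~\ref{app:proofs} contains the proofs.

\subsection{The Exact Criterion}\label{sec:exact}

A point $x$ is a \emph{shared atom} if $\PP_k(\{x\})>0$ and $\PP_l(\{x\})>0$ for some $k,l$ with $\PP_k\ne\PP_l$.

\begin{theorem}[Criterion for semi-duality]\label{thm:exact}
Let $\Y$ have at least two points. The following properties of $\PP_1,\dots,\PP_K$ are equivalent.
\begin{enumerate}
\item[(i)] There is no shared atom.
\item[(ii)] Formula \eqref{eq:formula} holds in $[0,\infty]$ for every target, cost and pair of penalties.
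\item[(iii)] Formula \eqref{eq:formula} holds for KL penalties, every two-point target and every bounded cost.
\end{enumerate}
\end{theorem}

Part (ii) adds cases even for atomless sources. For instance, $\phi$ may be the convex indicator of $\{1\}$, so that each reweighted source must reach $\nu$ exactly. Condition (i) also holds almost surely for the empirical measures of independent samples from atomless laws.

\subsection{Optimal Potentials}\label{sec:pot}

Call a penalty $\phi$ \emph{regular} if it has the following three properties:
\begin{itemize}
\item $\phi(0)<\infty$;
\item for some $b\in(1,\infty]$, $\phi$ is $C^2$ on $(0,b)$ and $\phi'(t)\to\infty$ as $t\uparrow b$;
\item either $\phi'(0+)=-\infty$, or $\phi''$ is bounded near $0$.
\end{itemize}
The KL and $\chi^2$ penalties are regular. So is $t\log t+(2-t)\log(2-t)$ on $[0,2]$, whose conjugate is the softplus function of the SimNOT experiments. Write
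\[
\delta_c(y,y')=\sup_x|c(x,y)-c(x,y')|.
\]

\begin{theorem}[Attainment]\label{thm:attain}
Let $\psi(0)<\infty$ and let $\phi$ be regular. Suppose that $c$ is bounded and that $\delta_c(y,y')\to0$ whenever $y'\to y$. For arbitrary sources and target, the supremum defining $D^*$ is attained at some $v^*\in C_b(\Y)^K$ with
\[
\|v_k^*\|_\infty\le B,\qquad |v^*(y)-v^*(y')|\le B'\,\delta_c(y,y')^{1/2}.
\]
The constants depend only on $K,\psi,\phi,\|c\|_\infty$. For KL penalties one can take $e^B=4K^2e^{\|c\|_\infty}$.
\end{theorem}

The assumptions on $c$ are automatic when $\X$ and $\Y$ are compact.

\subsection{The Size of the Gap}\label{sec:gap}

Let $\Y\subset\R^d$ be compact and let $s\in(0,2]$. A cost is \emph{$s$-smooth with constant $H$} if $c\le H$ and there is a Borel $g:\X\times\Y\to\R^d$ with $|g|\le H$ and
\begin{equation}\label{eq:smooth}
c(x,y')\le c(x,y)+\ip{g(x,y)}{y'-y}+H|y'-y|^s\qquad\text{for all }x,y,y'.
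\end{equation}
On bounded sets, $|x-y|^s$ is an example. Put
\[
\alpha=\frac{2s}{2d+s}.
\]

\begin{theorem}[Upper bound]\label{thm:upper}
Let $d\ge2$, let $c$ be $s$-smooth with constant $H$, let $\psi(0)<\infty$, and let $\phi$ be regular. Suppose that $\PP_k(\{x\})\le a$ for every shared atom $x$ and every $k$. Then, for every target,
\[
0\le J^*-D^*\le C\,a^\alpha,
\]
where $C$ depends only on $K,d,s,H,\operatorname{diam}\Y,\psi,\phi$. For KL penalties, $C\le C'K^8$ with $C'$ independent of $K$.
\end{theorem}

The dimension of $\X$ plays no role, and no densities are assumed. For example, take uniform measures on overlapping datasets with at least $n$ points each. For the quadratic cost on bounded sets, the gap is $O(n^{-2/(d+1)})$.

Since $1/a$ atoms resolve the target at scale $a^{1/d}$, one might expect the faster rate $a^{s/d}$. This is false. Take KL penalties and $c(x,y)=|x-y|^s$ on $\X=\Y=\{x\in\R^d:|x|^s\le3\}$. Let $\operatorname{Gap}_K(a)$ be the supremum of $J^*-D^*$ over all targets and all $K$ sources whose shared atoms have mass at most $a$ under each source.

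\begin{theorem}[Optimality of the exponent]\label{thm:lower}
Let $d\ge2$ and $s\in(0,2]$. There are $C,a_0>0$ depending only on $d,s$, and an absolute constant $c_0$, such that for all $K\ge5$ and $0<a\le a_0$,
\[
C^{-1}K^{-c_0}\,a^{\alpha+\frac2{K-4}}\le\operatorname{Gap}_K(a)\le CK^8a^\alpha .
\]
\end{theorem}

Hence $\alpha$ is the largest exponent for which Theorem~\ref{thm:upper} holds for every $K$. For $K\asymp\log(1/a)$, the two bounds agree up to powers of $\log(1/a)$. For the quadratic cost, the rate $a^{2/d}$ fails for each fixed $K>d(d+1)+4$.

The mechanism is as follows. A shared atom carries a fixed blend of the sources. If it is withheld from one part of the target, nearby atoms may be unable to replace it, because its blend is not a nonnegative combination of theirs.

\section{Conclusion}

Shared atoms are the only obstruction to the semi-dual formula for simultaneous unbalanced OT. Without them, the formula holds for every continuous cost and all superlinear penalties. With them, smooth problems have a gap of order at most $a^{2s/(2d+s)}$, and this exponent is optimal among those valid for all $K$. Appendix~\ref{app:limits} lists what remains open.

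\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

J.-P. Aubin and I. Ekeland. Estimates of the duality gap in nonconvex optimization. \emph{Math. Oper. Res.}, 1976.

J. Beck and T. Fiala. ``Integer-making'' theorems. \emph{Discrete Appl. Math.}, 1981.

J. F. Bonnans, K. Liu, N. Oudjane, L. Pfeiffer and C. Wan. Large-scale nonconvex optimization: randomization, gap estimation, and numerical resolution. arXiv:2204.02366, 2022.

G. Carlier, V. Duval, G. Peyr\'e and B. Schmitzer. Convergence of entropic schemes for optimal transport and gradient flows. \emph{SIAM J. Math. Anal.}, 2017.

G. Carlier, P. Pegon and L. Tamanini. Convergence rate of general entropic optimal transport costs. \emph{Calc. Var. PDE}, 2023.

J. Chevallier. Uniform decomposition of probability measures: quantization, classification, rate of convergence. arXiv:1801.02871, 2018.

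A. Dvoretzky, A. Wald and J. Wolfowitz. Relations among certain ranges of vector measures. \emph{Pacific J. Math.}, 1951.

S. Eckstein and M. Nutz. Convergence rates for regularized optimal transport via quantization. \emph{Math. Oper. Res.}, 2024.

M. Gazdieva, K. Sokolov, J. Chen, E. Burnaev and A. Korotin. Simultaneous neural optimal transport. arXiv:2609.37424, 2026.

S. Gover. Duality theorems and vector measures in optimal transportation theory. arXiv:2501.13557, 2025.

S. Gover and G. Wolansky. On semi-discrete sub-partitions of vector-valued measures. arXiv:2007.03982, 2020.

R. Karp, F. Leighton, R. Rivest, C. Thompson, U. Vazirani and V. Vazirani. Global wire routing in two-dimensional arrays. \emph{Algorithmica}, 1987.

A. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.

M. Liero, A. Mielke and G. Savar\'e. Optimal entropy-transport problems and a new Hellinger--Kantorovich distance between positive measures. \emph{Invent. Math.}, 2018.

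J. Lindenstrauss. A short proof of Liapounoff's convexity theorem. \emph{J. Math. Mech.}, 1966.

G. Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.}, 1962.

R. Wang and Z. Zhang. Simultaneous optimal transport. arXiv:2201.03483, 2022.
\par\endgroup

\appendix
\section{Proofs of the Theoretical Results}\label{app:proofs}

\subsection{The lifted problem}

A \emph{plan} is a probability measure $m(dx,dy,dz)$ on $\X\times\Y\times[0,\infty)^K$ with first marginal $\mu$, such that $z_k=1$ almost everywhere on $\{r_k=0\}$. Its \emph{outputs} $\beta_k$ are the $y$-marginals of $r_kz_k\,m$. Its energy is
\[
E(m)=\frac1K\sum_k\Big[\int r_k\big(z_kc+\psi(z_k)\big)\,dm+D_\phi(\beta_k\|\nu)\Big].
\]
Call $m$ \emph{primal} if $z$ is a function of $x$. Setting $(\gamma_k)_x=z_k\PP_k$ shows that $J^*$ is the infimum of $E$ over primal plans. Call $m$ \emph{symmetric} if $z_k=z_l$ almost everywhere whenever $\PP_k=\PP_l$.

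When $E(m)<\infty$, the outputs are finite and have densities $\rho_k=d\beta_k/d\nu$. We can then disintegrate
\begin{equation}\label{eq:disint}
\ip rz\,m=\nu(dy)\,M_y(dx,dz),\qquad \int\lambda\,dM_y=\rho(y),\qquad \lambda_k=\frac{r_kz_k}{\ip rz}.
\end{equation}
For $v\in C_b(\Y)^K$, put
\[
u_v(x)=\sup_y\Psi(x,y,v(y)),\qquad \mathcal D(v)=-\frac1K\Big[\int u_v\,d\mu+\int\Phi(v)\,d\nu\Big].
\]

\begin{lemma}[Convex duality]\label{lem:lift}
For all sources, targets, costs and penalties,
\[
\inf_\gamma\mathcal J(v,\gamma)=\inf_T\mathcal J(v,T)=\mathcal D(v),\qquad D^*=\inf_mE(m)\le J^*.
\]
If $D^*<\infty$, a symmetric plan attains the infimum.
\end{lemma}

\begin{proof}
The supremum defining $u_v$ can be taken over a dense sequence in $\Y$. So $u_v$ is Borel, finite and bounded above. Taking the first $\varepsilon$-maximizer in this sequence defines a Borel map $T_\varepsilon$. This proves the first claim.

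If $E(m)<\infty$, then
\begin{align}
K(E(m)-\mathcal D(v))={}&\int\sum_kr_k\big[\psi(z_k)+\bar\psi(v_k-c)-z_k(v_k-c)\big]dm
+\int\big[u_v-\Psi(x,y,v(y))\big]dm\notag\\
&+\sum_k\int\big[\phi(\rho_k)+\bar\phi(-v_k)+\rho_kv_k\big]d\nu.\label{eq:slack}
\end{align}
All brackets are nonnegative, which also shows that $u_v$ is integrable. Hence $D^*\le\inf E$.

For the converse, assume $D^*<\infty$. We use two facts from Liero et al.\ (2018, \S2.2 and Theorem 2.7).
\begin{itemize}
\item Let $\mathcal L(m,v)$ be real-valued on a product of nonempty convex sets, the first one Hausdorff. Suppose it is convex and lower semicontinuous in $m$ and concave in $v$, and that some $\mathcal L(\cdot,v_0)$ has compact sublevel sets. If $\sup_v\inf_m\mathcal L<\infty$, then $\inf_m\sup_v\mathcal L=\sup_v\inf_m\mathcal L$.
\item On a Polish space, $D_\phi(\beta\|\nu)=\sup_{f\in C_b}\big(\int f\,d\beta-\int\bar\phi(f)\,d\nu\big)$.
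\end{itemize}

Refine the topology of $\X$ to a Polish one with the same Borel sets, in which each $r_k$ is continuous and each $\{r_k=0\}$ is open (Kechris, 1995, \S13). Let $\widehat\Y$ be a metrizable compactification of $\Y$. Extend $c$ to $\X\times\widehat\Y$ by its lower semicontinuous envelope. Consider plans over $\widehat\Y$ for which $F(m)=\int\sum_kr_k(z_kc+\psi(z_k))\,dm$ is finite. For $v\in C(\widehat\Y)^K$, set
\[
\mathcal L(m,v)=F(m)-\sum_k\int v_k\,d\beta_k-\int\Phi(v)\,d\nu .
\]
This is affine in $m$ and concave in $v$. It is narrowly lower semicontinuous in $m$, because the integrand is lower semicontinuous and bounded below. The sublevel sets of $F$ are closed. They are also tight, since for $R>1$ and $\varepsilon>0$,
\[
m(z_k>R)\le\mu(0<r_k<\varepsilon)+\frac{F(m)}{\varepsilon\psi(R)}.
\]

Given $v$, choose $y=T_\varepsilon(x)\in\Y$. Where $r_k>0$, let $z_k$ be the right derivative of $\bar\psi$ at $v_k(y)-c(x,y)$. These weights are bounded and give equality in the Fenchel--Young inequality. The resulting plan therefore satisfies $\mathcal L(m,v)\le K\mathcal D(v|_\Y)+\varepsilon$ and $F(m)<\infty$. Thus $\sup_v\inf_m\mathcal L\le KD^*$.

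Since $\sup_v\mathcal L=KE$, the minimax theorem and compactness give a plan over $\widehat\Y$ with $E(m)\le D^*$. Its outputs are absolutely continuous with respect to $\nu$, so $\ip rz=0$ almost everywhere on $\{y\notin\Y\}$. Moving this part to a point of $\Y$ leaves $E$ unchanged. Finally, average the coordinates $z_k$ within each class of equal sources. By convexity, $E$ does not increase.
\end{proof}

\noindent\textbf{Resampling.}
A \emph{labelled plan} has the form
\[
\mu(dx)\sum_j\pi_j(x)\,\nu_j(dy)\,\delta_{z^j(x)}(dz),
\]
with countably many labels $j$ and probability measures $\nu_j$ on $\Y$. Write $\bar c_j(x)=\int c(x,y)\,\nu_j(dy)$.

Let $m$ be a symmetric plan of finite energy. Let $\chi_j(x,y,z)\ge0$ be Borel functions with sum $1$ almost everywhere, and let the $\nu_j$ be given. The \emph{resampled plan} is the labelled plan with
\[
\pi_j=\mathbb E_m[\chi_j\mid x],\qquad \pi_jz^j=\mathbb E_m[\chi_jz\mid x].
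\]
It is symmetric. By Jensen's inequality, its $\psi$-term is at most that of $m$. Its transport cost and its outputs are
\begin{equation}\label{eq:resample}
\frac1K\sum_j\int\ip rz\,\chi_j\,\bar c_j\,dm\qquad\text{and}\qquad\sum_jb_{kj}\nu_j,\quad b_{kj}=\int r_kz_k\chi_j\,dm .
\end{equation}

\begin{lemma}[Removing labels]\label{lem:pure}
Let $\widetilde m$ be a symmetric labelled plan with $\pi_j(x)\in\{0,1\}$ at every shared atom $x$. Then $J^*\le E(\widetilde m)$.
\end{lemma}

\begin{proof}
Assume $E(\widetilde m)<\infty$. We build a primal plan with the same outputs and no larger energy. At shared atoms no change is needed.

Let $x$ be an atom of $\mu$ that is not shared. The sources charging $x$ are equal, so they have a common weight $\zeta_j$ under label $j$. Give them the weight $\zeta=\sum_j\pi_j(x)\zeta_j$. Use the output law $\zeta^{-1}\sum_j\pi_j(x)\zeta_j\nu_j$, or any law if $\zeta=0$. Outputs and transport cost are unchanged, and $\psi(\zeta)\le\sum_j\pi_j(x)\psi(\zeta_j)$.

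Let $\mu_0$ be the atomless part of $\mu$. On $X_j=\{\pi_j>0\}$ define
\[
F_j=\Big(1,\ (r_kz^j_k)_k,\ \sum_kr_k\big(z_k^j\bar c_j+\psi(z_k^j)\big)\Big),
\]
which is finite almost everywhere. After splitting each label according to the integer part of $|F_j|$, we may assume that each $F_j$ is bounded. Consider all sequences $(\pi'_j)$ in $L^\infty(\mu_0)$ with
\[
0\le\pi_j'\le1_{X_j},\qquad\sum_j\pi'_j\le1,\qquad\int\pi'_jF_j\,d\mu_0=\int\pi_jF_j\,d\mu_0\quad\text{for all }j.
\]
The first coordinate of $F_j$ forces $\sum_j\pi_j'=1$. This set is nonempty, convex and compact in the product of the weak$^*$ topologies. So it has an extreme point $\pi'$.

Suppose that $\pi'$ is not $\{0,1\}$-valued. Then two coordinates $\pi'_i,\pi'_j$ exceed some $\varepsilon>0$ on a set $U$ of positive measure. As $L^\infty(\mu_0|_U)$ is infinite-dimensional, it contains $f\ne0$ with $|f|\le\varepsilon$ and $\int fF_i\,d\mu_0=\int fF_j\,d\mu_0=0$. The perturbations $(\pi_i'\pm f,\pi_j'\mp f)$ contradict extremality.

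Thus $\pi'$ selects one label at almost every $x$. It preserves the outputs and the energy.
\end{proof}

Both of our counterexamples use the next identity. Put $h(t|t')=t\log(t/t')-t+t'$. This function is jointly convex and positively homogeneous, and $h(t|t')\ge(\sqrt t-\sqrt{t'})^2$.

\begin{lemma}[KL identity]\label{lem:KL}
Take KL penalties and a target with finite support $Y_0$. Let $m$ be a plan of finite energy with $y\in Y_0$ almost surely, and put $A_k(y')=\int r_ke^{-c}1_{\{y=y'\}}\,dm$. For every $w_k:Y_0\to(0,\infty)$, the $k$-th bracket in $E(m)$ equals
\[
2-\sum_{y\in Y_0}\Big[w_k(y)A_k(y)+\frac{\nu(y)}{w_k(y)}\Big]+\int r_k\,h(z_k\,|\,w_ke^{-c})\,dm+\sum_{y\in Y_0}h\Big(\beta_k(y)\,\Big|\,\frac{\nu(y)}{w_k(y)}\Big).
\]
\end{lemma}

\begin{proof}
Expand both $h$-terms. The two terms containing $\log w_k$ cancel.
\end{proof}

For a primal plan of finite energy, the condition $y\in Y_0$ can fail only where $\ip rz=0$. We may redefine the kernel there, so we always assume this condition.

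\subsection{Proof of the exact criterion}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Clearly (ii) implies (iii).

\medskip\noindent\emph{(i) implies (ii).}
By Lemma~\ref{lem:lift}, we may assume $D^*<\infty$ and take a symmetric minimizer $m$. We cannot truncate $m$, since the penalties may be infinite below $1$. Instead, we split each $M_y$ in \eqref{eq:disint} into pieces that are compactly supported in $x$ and deliver exact multiples of $\rho(y)$.

Choose increasing compact sets $C_n\subset\X$ with $\mu(\bigcup_nC_n)=1$. Let $M(dx,dz)$ be a finite measure concentrated on $\{x\in\bigcup_nC_n,\ \ip rz>0\}$. Put
\[
G_n=\int_{x\in C_n}\lambda\lambda^\top dM,\qquad G=\int\lambda\lambda^\top dM,\qquad e_n=\frac12\int_{x\notin C_n}\lambda\,dM .
\]
We have $G_n\uparrow G$, so these matrices have the same range for large $n$. The vectors $e_n$ lie in that range and tend to zero. Let $G_n^+$ denote the pseudoinverse. There is then a first $n$ with $G_nG_n^+e_n=e_n$ and $\|G_n^+e_n\|_\infty\le\frac12$. Since $\lambda$ lies in the simplex, the function
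\[
f=1_{C_n}(x)\big(\tfrac12+\ip{G_n^+e_n}{\lambda}\big)
\]
takes values in $[0,1]$. It satisfies $\int f\lambda\,dM=\frac12\int\lambda\,dM$.

Apply this construction to $M_y$, then to $(1-f)M_y$, and so on. Every step is Borel in $y$. We obtain functions $f_i(x,y,z)\ge0$ and integers $n_i(y)$, $i\ge1$, such that for $\nu$-almost every $y$,
\[
\sum_if_i\le1,\qquad f_i=0\ \text{ for }x\notin C_{n_i(y)},\qquad\int f_i\lambda\,dM_y=2^{-i}\rho(y).
\]
Summing the last identity over $i$ and over coordinates gives $\sum_if_i=1$, $M_y$-almost everywhere.

Fix $\varepsilon>0$. The map $y\mapsto c(\cdot,y)\in C(C_n)$ is continuous and $\Y$ is separable. So for each $i$ we can partition $\Y$, up to a null set, into a countable family $\mathcal B_i$ of Borel sets of positive $\nu$-measure with the following property. On each $B\in\mathcal B_i$, the integer $n_i$ is constant, and $|c(x,y)-c(x,y')|\le\varepsilon$ for $x\in C_{n_i}$ and $y,y'\in B$.

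Resample $m$ with labels $(i,B)$, laws $\nu|_B/\nu(B)$, and functions $\chi_{i,B}=f_i1_B(y)$ on $\{\ip rz>0\}$. Use one extra label on $\{\ip rz=0\}$. By \eqref{eq:resample}, the transport cost grows by at most $\frac\varepsilon K\sum_k\beta_k(\Y)$. The $k$-th output has density
\[
\sum_i2^{-i}\,\mathbb E_\nu[\rho_k\mid\mathcal B_i],
\]
so its divergence does not increase, by Jensen's inequality. There are no shared atoms, so Lemma~\ref{lem:pure} applies. Letting $\varepsilon\to0$ gives $J^*\le D^*$.

\medskip\noindent\emph{(iii) implies (i).}
Suppose that $\PP_1\ne\PP_2$ both charge $x_0$, and put $p_k=\PP_k(\{x_0\})$. Then $\PP_1/p_1\ne\PP_2/p_2$. So there is a continuous $g:\X\to[\frac12,1]$ whose integrals $G_k=\int g\,d\PP_k$ satisfy
\begin{equation}\label{eq:ratio}
G_1/p_1\ne G_2/p_2 .
\end{equation}
Put $g_0=g(x_0)$. Take $\nu=\nu_0\delta_{y_0}+\nu_1\delta_{y_1}$ with $y_0\ne y_1$, and define
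\[
f(t)=\sum_k\Big[\sqrt{\nu_0(G_k-tg_0p_k)}+\sqrt{\nu_1tp_k}\Big],\qquad0\le t\le1 .
\]
This function is strictly concave and has slope $+\infty$ at $0$. Fix $\nu_1>0$ so small that $f(1)<f(0)$. Then $f$ has a unique maximizer $t^*$, and $0<t^*<1$.

By Urysohn's lemma, there are bounded costs $c_n$ with
\[
c_n(x,y_0)=-\log g(x),\qquad c_n(x,y_1)=n\min(1,\operatorname{dist}(x,x_0)).
\]
Let $\gamma$ send $x_0$ to $y_1$ with probability $t^*$, and send all other mass to $y_0$. The arithmetic--geometric mean inequality gives
\[
D_n^*\le\sup_v\mathcal J(v,\gamma)\le2-\tfrac2Kf(t^*).
\]

Assume (iii). Then there are primal plans $m_n$ for the costs $c_n$ with $E(m_n)\le2-\frac2Kf(t^*)+\frac1n$. Let $t_n$ be the probability with which $m_n$ sends $x_0$ to $y_1$, and let $A^n$ be as in Lemma~\ref{lem:KL}. Along a subsequence, $t_n\to t$ and $A^n\to A$. Since $e^{-c_n(\cdot,y_1)}\downarrow1_{\{x_0\}}$, we have
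\begin{equation}\label{eq:limitA}
A_k(y_1)=tp_k,\qquad A_k(y_0)\le G_k-tg_0p_k .
\end{equation}
Optimizing over $w_k$ in Lemma~\ref{lem:KL} bounds the $k$-th bracket of $E(m_n)$ below by $2-2\sum_y(\nu(y)A_k^n(y))^{1/2}$. Comparison with the upper bound forces $t=t^*$ and equality in \eqref{eq:limitA}. It also forces each of these lower bounds to be tight in the limit.

For $k=1,2$, both numbers $A_k(y)$ are positive. The $h$-terms for $w_k^n=(\nu/A_k^n)^{1/2}$ therefore tend to zero. Since $0<t^*<1$, the single number $z_k^n(x_0)$ converges both to $(\nu_1/A_k(y_1))^{1/2}$ and to $g_0(\nu_0/A_k(y_0))^{1/2}$. Equating the limits gives
\[
G_k/p_k=t^*g_0+t^*g_0^2\nu_0/\nu_1,\qquad k=1,2.
\]
This contradicts \eqref{eq:ratio}.
\end{proof}

\subsection{Proof of attainment}

Let $\phi$ be regular and $B>0$. Then $I_B=\partial\bar\phi([-B,B])$ is a compact subinterval of $[0,b)$, and it contains $0$ only if $\phi'(0+)$ is finite. Hence $\phi'$ is Lipschitz on a neighbourhood of $I_B$ in $[0,\infty)$. It follows that $\bar\phi$ is strongly convex on bounded intervals to the right of $\phi'(0+)$. To the left of $\phi'(0+)$, it is constant.

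\begin{proof}[Proof of Theorem~\ref{thm:attain}]
Put $H=\|c\|_\infty$, $A=K(\psi(0)+\phi(0))$ and $\bar t=-\phi'(0+)\in(0,\infty]$. Since $\mathcal D(0)\ge0$, it suffices to consider $v$ with $\mathcal D(v)\ge0$. Replacing $v_k$ by $\min(v_k,\bar t)$ does not decrease $\mathcal D$, so assume $v_k\le\bar t$. We improve $v$ to a potential with the stated bounds.

Define
\[
V_y=\{t\in\R^K:\ t_k\le\bar t\text{ for all }k,\quad\Psi(x,y,t)\le u_v(x)\text{ for all }x\}.
\]
This set is closed and convex, contains $v(y)$, and is stable under decreasing coordinates. Moreover,
\begin{equation}\label{eq:shift}
V_{y'}-\delta_c(y,y')\one\subset V_y .
\end{equation}

We have $u_v\ge-K\psi(0)$, $\Phi\ge-K\phi(0)$ and $\int u_v\,d\mu+\int\Phi(v)\,d\nu\le0$. Therefore $\int u_v\,d\mu\le K\phi(0)$, and $\Phi(v(y_*))\le K\psi(0)$ for some $y_*$. Integrating the constraint in $V_y$ gives $\sum_k\bar\psi(t_k-H)\le K\phi(0)$. Thus
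\begin{equation}\label{eq:up}
\bar\psi(t_k-H)\le A\qquad\text{for all }t\in V_y.
\end{equation}
Similarly, $v_k(y_*)\ge-t_*$, where $t_*=\max\{t:\bar\phi(t)\le A\}$. By \eqref{eq:shift}, every $V_y$ contains $-(t_*+H)\one$.

By \eqref{eq:up}, $V_y$ is bounded above. So $\Phi$ is coercive and strictly convex on $V_y$, and has a unique minimizer $\widetilde v(y)$ there. Comparison with $-(t_*+H)\one$ yields
\begin{equation}\label{eq:down}
\bar\phi(-\widetilde v_k(y))\le K\bar\phi(t_*+H)+K\phi(0).
\end{equation}
Bounds \eqref{eq:up} and \eqref{eq:down} give $|\widetilde v_k|\le B$. For KL penalties, $A=2K$ and $e^{t_*}=2K+1$, so $e^B=4K^2e^H$ suffices.

On the box $[-B-H,\min(B,\bar t)]^K$, the function $\Phi$ is Lipschitz and strongly convex. Put $\delta=\delta_c(y,y')\le H$. Using \eqref{eq:shift} with $y$ and $y'$ exchanged gives $\Phi(\widetilde v(y'))\le\Phi(\widetilde v(y))+C\delta$. So the point $t=\widetilde v(y')-\delta\one\in V_y$ satisfies $\Phi(t)\le\min_{V_y}\Phi+2C\delta$. Strong convexity gives $|t-\widetilde v(y)|^2\le C'\delta$. This proves the stated modulus of continuity.

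By construction, $u_{\widetilde v}\le u_v$ and $\Phi(\widetilde v)\le\Phi(v)$. Hence $\mathcal D(\widetilde v)\ge\mathcal D(v)$, and there is a maximizing sequence $v^n$ that satisfies both bounds. By equicontinuity and separability, a subsequence converges pointwise to some $v^*$ with the same bounds. We have $u_{v^*}\le\liminf_nu_{v^n}$. Fatou's lemma and bounded convergence give $\mathcal D(v^*)\ge D^*$.
\end{proof}

\subsection{Proof of the upper bound}

The next lemma is a standard form of iterated rounding. We include its short proof.

\begin{lemma}[Rounding]\label{lem:round}
Let $(\pi_{ij})$ be a finite row-stochastic matrix. For entries with $\pi_{ij}>0$, let $f_{ij}\in\R$ and $\xi_{ij}\in[0,R]^K$. Then one can choose $j(i)$ with $\pi_{i,j(i)}>0$ such that
\[
\sum_if_{i,j(i)}\le\sum_{i,j}\pi_{ij}f_{ij},\qquad\Big\|\sum_{i:\,j(i)=j}\xi_{ij}-\sum_i\pi_{ij}\xi_{ij}\Big\|_\infty\le2KR\quad\text{for all }j.
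\]
\end{lemma}

\begin{proof}
Suppose that $N>0$ entries are fractional, that is, lie in $(0,1)$. They occupy at most $N/2$ rows. Call a column active if it has more than $2K$ fractional entries. There are fewer than $N/(2K)$ active columns.

Preserving the row sums and the vectors $\sum_i\pi_{ij}\xi_{ij}$ of active columns thus imposes fewer than $N$ linear equations on the fractional entries. Move along a nonzero solution, with the sign that does not increase $\sum\pi_{ij}f_{ij}$, until another entry reaches $0$ or $1$. Repeat until no entry is fractional. Once a column is inactive, at most $2K$ of its entries can still change, each by at most $1$ in total.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The case $a=0$ follows by letting $a\downarrow0$, so assume $a>0$. Zero weights give $J^*\le\psi(0)+\phi(0)$, and $D^*\ge0$. We may therefore assume that $a$ is small, and in particular that $a\le1$.

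\medskip\noindent\emph{Step 1: bounded weights.}
Condition \eqref{eq:smooth} implies the hypotheses of Theorem~\ref{thm:attain} on $c$. Take its maximizer $v^*$ and a symmetric minimizer $m$ of $E$. All terms in \eqref{eq:slack} vanish. Hence $\rho_k\in I_B$ almost everywhere, and $z_k\in\partial\bar\psi(v_k^*-c)$ where $r_k>0$. In particular, $z_k,\rho_k\le Z$ for a constant $Z\ge1$. For KL penalties we can take $Z=4K^2e^H$, and then $I_B=[1/Z,Z]$.

\medskip\noindent\emph{Step 2: reduction to $L$ labels.}
Fix an integer $L\ge1$ and put $\ell=L^{-1/d}$. With $M_y$ from \eqref{eq:disint}, let
\[
G_y(y')=\frac1K\int c(x,y')\,dM_y.
\]
The transport cost of $m$ is $\int G_y(y)\,d\nu$. The measure $M_y/K$ has mass at most $Z$. Integrating \eqref{eq:smooth} therefore gives a Borel $p:\Y\to\R^d$ with $|p|\le1$ such that, for almost every $y$ and all $y'$,
\[
G_y(y')-G_y(y)\le HZ\big(\ip{p(y)}{y'-y}+|y'-y|^s\big).
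\]
Put $W(y)=y-\frac14\ell^{2-s}p(y)$. Using $t^s\le\ell^s+\ell^{s-2}t^2$ and completing the square, we obtain
\begin{equation}\label{eq:minty}
-\tfrac12\ip{p(y)-p(y')}{y-y'}+|y-y'|^s\le\ell^s+\ell^{s-2}|W(y)-W(y')|^2 .
\end{equation}

The range of $W$ lies in a cube of side $\operatorname{diam}\Y+1$. The Hilbert curve is a $1/d$-H\"older surjection from $[0,1]$ onto this cube. Let $\tau(y)$ be the least preimage of $W(y)$, which is a Borel function of $y$. Cut the law of $\tau$ under $\nu$ at its $j/L$-quantiles, splitting atoms if necessary.

This gives Borel functions $\chi_1,\dots,\chi_L\ge0$ on $\Y$ with sum $1$ and $\int\chi_j\,d\nu=1/L$. Under $\nu_j=L\chi_j\nu$, the variable $\tau$ lies in an interval of length $d_j$, and $\sum_jd_j\le1$.

Resample $m$ with these $\chi_j$ and $\nu_j$. We bound the change in transport cost by symmetrizing in $y,y'$ and using \eqref{eq:minty}:
\[
\frac1L\sum_j\iint\big[G_y(y')-G_y(y)\big]\,\nu_j(dy)\,\nu_j(dy')
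\le HZ\Big(\ell^s+C\ell^{s-2}\frac1L\sum_jd_j^{2/d}\Big)\le CHZ\,L^{-s/d}.
\]
The last step uses concavity of $t^{2/d}$, which holds since $d\ge2$.

The coefficients in \eqref{eq:resample} satisfy $Lb_{kj}=\int\rho_k\,d\nu_j\in I_B$. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\frac1L\sum_j\phi(Lb_{kj})\le D_\phi(\beta_k\|\nu),\qquad
D_\phi\Big(\sum_jb'_j\nu_j\,\Big\|\,\nu\Big)\le\frac1L\sum_j\phi(Lb'_j)\quad\text{for all }b'_j\ge0.
\end{equation}

\medskip\noindent\emph{Step 3: rounding the shared atoms.}
Enumerate the shared atoms as $x_i$. For $\pi_{ij}=\pi_j(x_i)>0$, put
\[
\xi_{ij}=\big(\PP_k(\{x_i\})z_k^j(x_i)\big)_k\in[0,Za]^K,
\]
\[
f_{ij}=\frac1K\sum_k\PP_k(\{x_i\})\Big[\psi(z_k^j(x_i))+z_k^j(x_i)\big(\bar c_j(x_i)+\phi'(Lb_{kj})\big)\Big].
\]
Choose finitely many shared atoms so that the others have total mass at most $a$ under each source. Apply Lemma~\ref{lem:round} to the chosen atoms. Give each of the others a label that minimizes $f_{ij}$.

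The new labelled plan has output coefficients $b'_{kj}$ with
\[
|b'_{kj}-b_{kj}|\le(2K+1)Za.
\]
By the choice of $f_{ij}$, its transport cost and $\psi$-term together have increased by at most
\begin{equation}\label{eq:linear}
-\frac1K\sum_{k,j}\phi'(Lb_{kj})(b'_{kj}-b_{kj}).
\end{equation}

Take $L=\lceil a^{-2d/(2d+s)}\rceil$. Then $L^{-s/d}\le a^\alpha$ and $La\le2a^{\alpha/2}$. For small $a$, regularity of $\phi$ gives
\[
\phi(Lb'_{kj})\le\phi(Lb_{kj})+L\phi'(Lb_{kj})(b'_{kj}-b_{kj})+C_\phi L^2(b'_{kj}-b_{kj})^2 .
\]
After averaging over $k$ and $j$, the linear terms cancel \eqref{eq:linear}. By \eqref{eq:jensen} and Lemma~\ref{lem:pure},
\[
J^*\le D^*+CHZ\,L^{-s/d}+C_\phi\big((2K+1)ZLa\big)^2 .
\]
Both error terms are $O(a^\alpha)$.

For KL penalties, $h(t'|t)\le(t'-t)^2/t$ for all $t'\ge0$. So $C_\phi=Z$ works for every $a\le1$, and the total constant is $O(K^2Z^3)=O(K^8)$.
\end{proof}

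\subsection{Proof of the lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The upper bound is Theorem~\ref{thm:upper}. Below, the symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide factors $C(d,s)K^{c}$ with $c$ absolute. Let $Q$ be an integer, large in terms of $d$ and $s$ only. Put
\[
L=Q^{2d},\qquad p=Q^{-s},\qquad a=p/L,\qquad n=K-4,\qquad N=\lceil Q^{d/n}\rceil,\qquad\varepsilon=N^{-2}.
\]
Since $\operatorname{Gap}_K$ is monotone, it suffices to treat these values of $a$. We have $p^2=a^\alpha$ and $\varepsilon^2\ge a^{2/n}/16$. So it is enough to construct an instance with gap $\gtrsim\varepsilon^2p^2$.

\medskip\noindent\emph{Step 1: sites and blends.}
Fix a cube $S\subset\{x_1>0\}$ centred at $e_1=(1,0,\dots,0)$, so small that $e^{|x|^s}\in[2.6,2.8]$ on $S$. Divide $S$ into $L$ equal subcubes, and call their centres $y_1,\dots,y_L$ \emph{sites}. Colour each site by its grid coordinates modulo $Q$. There are $Q^d\le N^n$ colours, and distinct sites of one colour are at distance $\gtrsim1/Q$.

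Assign distinct points of $\{1/N,2/N,\dots,1\}^n$ to the colours. Let $u_j$ be the point assigned to the colour of $y_j$, and put $\lambda_j=e^{|y_j|^s}-2\in[0.6,0.8]$. Define vectors in $\R^K$ by
\[
q_j=\big(\lambda_j,\ 0,\ \kappa_j,\ \kappa_ju_j,\ \kappa_j|u_j|^2\big),\qquad
t_j=\big(0,\ \tau_j,\ \varepsilon-|u_j|^2,\ 2u_j,\ -1\big).
\]
The scalars $\kappa_j$ and $\tau_j$ are determined by $\ip{q_j}\one=1$ and $\ip{t_j}\one=0$. Then $\frac1{10K}\le\kappa_j\le1$ and $\|t_j\|_\infty\lesssim1$. Moreover,
\begin{equation}\label{eq:sep}
\ip{t_i}{q_j}=\kappa_j\big(\varepsilon-|u_i-u_j|^2\big)\quad
\begin{cases}=\kappa_j\varepsilon&\text{if }y_i,y_j\text{ have the same colour},\\ \le0&\text{otherwise.}\end{cases}
\end{equation}

\medskip\noindent\emph{Step 2: the instance.}
Let $\sigma_j$ be the uniform probability measure on the ball centred at $y_j$ whose radius is a quarter of the side of a subcube. Set
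\[
\nu=\frac12\delta_0+\frac1{2L}\sum_j\delta_{y_j},\qquad w(y_j)=\one,\qquad w(0)=(3,2,\dots,2),
\]
\[
\PP_k=a\sum_jq_{jk}\,\delta_{y_j}+\sum_j\Big(\frac1{2L}-\frac a2q_{jk}\Big)e^{c(\cdot,y_j)}\sigma_j+\eta_k .
\]
We call the three parts the \emph{atoms}, the \emph{clouds} and the \emph{reservoir}. The reservoir $\eta_k$ is an atomless measure on the segment $\{-te_1:0\le t\le3^{1/s}\}$. It is chosen so that $\PP_k$ has mass one and
\[
\int e^{-|x|^s}d\eta_k=\frac1{2w_k(0)^2}-\frac a2\sum_jq_{jk}e^{-|y_j|^s}.
\]
Such a measure exists for large $Q$. Indeed, uniformly in $k$ and $K$, its required mass tends to $\frac12$, and the required mean of $e^{-|x|^s}$ tends to $\frac19$ or $\frac14$. Both values lie in $(e^{-3},1)$. All atoms of the sources have mass at most $a$.

For $y\in\operatorname{supp}\nu$, let
\[
U(x,y)=\tfrac1Ke^{-c(x,y)}\ip{r(x)}{w(y)}.
\]
Call $\max_{y'}U(x,y')-U(x,y)$ the \emph{loss} of $y$ at $x$. For $\mu$-almost every $x$, one of the following cases holds.
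\begin{enumerate}
\item[(a)] The point $x$ is in the reservoir. Then $U(x,0)\ge2e^{-|x|^s}$ and $U(x,y_i)\le e^{-|x|^s}$. The maximizer is $0$, and every site has loss $\gtrsim1$.
\item[(b)] The point $x$ is in cloud $j$. Then $U(x,y_j)\ge0.95$. Also $U(x,0)\le2.25/2.6<0.9$, because $r_1/K\le1/(K-p)\le\frac14$. The maximizer is $y_j$. The point $0$ has loss $\gtrsim1$, and the other sites have loss $\gtrsim Q^{-2s}=p^2$.
\item[(c)] The point $x$ is the atom $y_j$. Then $U(x,y_j)=1$ and $U(x,0)=e^{-|y_j|^s}(2+\lambda_j)=1$. Both $y_j$ and $0$ are maximizers. The other sites of the same colour have loss $\gtrsim Q^{-s}=p$.
\end{enumerate}

Let $m^*$ send the reservoir to $0$ and cloud $j$ to $y_j$. Let it send the atom $y_j$ to $y_j$ or to $0$ with probability $\frac12$ each. Give it the weights $z_k=w_k(y)e^{-c(x,y)}$ where $r_k>0$. In the notation of Lemma~\ref{lem:KL}, the construction gives $A_k^*=\nu/w_k^2$ and outputs $\nu/w_k$. So all $h$-terms of $m^*$ vanish.

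Now let $m$ be any primal plan of finite energy, with kernel $\gamma$. Put $\Delta=K(E(m)-E(m^*))$. Lemma~\ref{lem:KL} gives
\begin{equation}\label{eq:three}
\Delta=K\int\text{loss}\ dm+\sum_k\int r_k\,h(z_k\,|\,w_ke^{-c})\,dm+\sum_{k,y}h\big(\beta_k(y)\,\big|\,w_k(y)A_k^*(y)\big).
\end{equation}
Since $D^*\le E(m^*)$, it remains to prove $\Delta\gtrsim\varepsilon^2p^2$. We may assume $\Delta\le1$.

\medskip\noindent\emph{Step 3: consequences of \eqref{eq:three}.}
Let $f_j=\int(1-\gamma(\{y_j\}|x))\,d\sigma_j$. Let $g_j$ be the probability that the atom $y_j$ goes to another site of its colour. By (a)--(c), the reservoir mass sent to sites and the cloud mass sent to $0$ are both $O(\Delta)$. Each cloud has mass $\gtrsim1/L=a/p$, so also
\begin{equation}\label{eq:moves}
a\sum_j(f_j+g_j)\lesssim\Delta/p .
\end{equation}

By joint convexity and homogeneity of $h$, the middle term of \eqref{eq:three} is at least $\sum_{k,y}h(\beta_k\,|\,w_kA_k)$. Use $h(t|t')\ge(\sqrt t-\sqrt{t'})^2$ here and in the last term. As $w_k\ge1$, we get $\sum_{k,y}(\sqrt{A_k}-\sqrt{A_k^*})^2\le2\Delta$. Both $A$ and $A^*$ have total sum at most $K$, so the Cauchy--Schwarz inequality gives
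\begin{equation}\label{eq:balance}
\sum_{k,y}|A_k(y)-A_k^*(y)|\lesssim\sqrt\Delta .
\end{equation}

We now use that $m$ is primal. Let $\theta_j=1-\gamma(\{0\}|y_j)$. At the atom $y_j$, the quantity $w_1e^{-c}$ is at least $3/2.8$ for the destination $0$, and at most $1$ for every site. The single number $z_1(y_j)$ is therefore bounded away either from the first value or from all the others. Since $\PP_1(\{y_j\})\ge0.6a$, the middle term of \eqref{eq:three} yields
\begin{equation}\label{eq:integral}
a\sum_j\min(\theta_j,1-\theta_j)\lesssim\Delta .
\end{equation}

\medskip\noindent\emph{Step 4: many sites lose their atom.}
Let $\mathcal I=\{j:\theta_j\le\frac12\}$. By Step 3,
\[
A_1(0)-A_1^*(0)=a\sum_j\Big(\frac12-\theta_j\Big)\frac{\lambda_j}{2+\lambda_j}+O(\Delta).
\]
The factors $\lambda_j/(2+\lambda_j)$ lie in $[\frac3{13},\frac27]$, and $aL=p$. So \eqref{eq:balance} gives $a\sum_j(1-\theta_j)\ge p/3-O(\sqrt\Delta)$. Together with \eqref{eq:integral}, this implies
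\begin{equation}\label{eq:many}
a|\mathcal I|\ge p/3-O(\sqrt\Delta).
\end{equation}

\medskip\noindent\emph{Step 5: the missing atoms cannot be replaced.}
Consider
\[
\Sigma=\sum_{i\in\mathcal I}\ip{t_i}{A(y_i)}.
\]
The vector $A^*(y_i)=\one/(2L)$ is orthogonal to $t_i$. So \eqref{eq:balance} gives $\Sigma\ge-O(\sqrt\Delta)$. We bound $\Sigma$ from above by treating the three parts of the sources in turn.

The reservoir contributes $O(\Delta)$.

By \eqref{eq:sep}, the atom $y_j$ contributes at most $a(\theta_j1_{\mathcal I}(j)+g_j)$. By \eqref{eq:moves} and \eqref{eq:integral}, the atoms together contribute at most $O(\Delta/p)$.

Since $\ip{t_i}\one=0$, cloud $j$ contributes
\[
-\frac a2\sum_{i\in\mathcal I}\ip{t_i}{q_j}\int e^{c(x,y_j)-c(x,y_i)}\gamma(\{y_i\}|x)\,d\sigma_j
=-\frac a2\kappa_j\varepsilon\,1_{\mathcal I}(j)+O(af_j).
\]
Here we used that the exponential is at most $1$, and equals $1$ for $i=j$.

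Summing these contributions and using \eqref{eq:moves}, we get $\varepsilon a|\mathcal I|\lesssim\sqrt\Delta+\Delta/p$. By \eqref{eq:many},
\[
\varepsilon p\lesssim\sqrt\Delta+\Delta/p .
\]
Hence $\Delta\gtrsim\min(\varepsilon^2p^2,\varepsilon p^2)=\varepsilon^2p^2$, as required.
\end{proof}

\section{Limitations and Open Questions}\label{app:limits}

\textbf{A fixed number of sources.}
For fixed $K\ge5$, Theorem~\ref{thm:lower} locates the best exponent only within $[\alpha,\alpha+2/(K-4)]$. It gives no lower rate for $K\le4$. We have not optimized the powers of $K$.

\medskip\noindent\textbf{Maps and nonsmooth penalties.}
Our results concern values and potentials. They do not show that the infimum in \eqref{eq:primal} is attained, or that a solution of the inner minimization is an optimal map. Theorems~\ref{thm:attain} and~\ref{thm:upper} require a regular target penalty, so the size of the gap under an exact target constraint remains open when there are shared atoms.

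\end{document}
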